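# The Gaussian Processes Generated by Copula-ARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pappert and Joe (2026) showed that Joe's copula-ARMA model of order $(p,q)$, with Gaussian copulas, generates a subset of the Gaussian ARMA$(p,p+q-1)$ processes. They asked for a model with autoregressive and moving average parts that generates ARMA$(p,q)$ for all orders. We give such a model, with uniform margins for all copulas. We then prove a converse to their result. If Joe's model is invertible and its autoregressive copula has a density, non-Gaussian copulas generate no further Gaussian process, and almost every ARMA process with autoregressive order at least two and a moving average part is missed. Without invertibility, Joe's model of order $(1,1)$, with positive copula densities, generates every Gaussian ARMA process whose spectral density has no zero. Spectral zeros are treated completely for the new model, and for Joe's model when $\min(p,q)=1$.

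*Keywords:* Copula-based time series, Gaussian ARMA, Invertibility, Rosenblatt transform, Unit roots

## 1. Introduction

Copula models for time series separate the stationary distribution from the serial dependence. For Markov processes this approach is well developed (Chen and Fan, 2006; Nagler et al., 2022). Three constructions extend it in the way that ARMA extends autoregression. Bladt and McNeil (2022) use a D-vine of infinite order, parametrized through a linear ARMA model. Pappert (2024) feeds a moving aggregate (MAG) into a copula autoregression. This nests the linear model, but the margins are in general not uniform. Joe (2014, Sect. 3.14) obtains uniform margins from finitely many copulas by setting

$$
U_t=h(\varepsilon_t,\dots,\varepsilon_{t-q+1},W_{t-q}),\qquad W_t=g(\varepsilon_t,W_{t-1},\dots,W_{t-p}),\qquad \varepsilon_t\overset{iid}{\sim}U(0,1). \tag{1}
$$

Here $g$ and $h$ are conditional quantile functions of an AR copula $C$ and a MAG copula $K$.

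The closest earlier result is Proposition 1 of Pappert and Joe (2026). If $C$ and $K$ are Gaussian, then $Y_t=\Phi^{-1}(U_t)$ is an ARMA$(p,p+q-1)$ process whose coefficients are tied to the $p+q$ copula parameters. In their discussion they ask for a process built from AR-type and MA-type parts that has Gaussian ARMA$(p,q)$ as a special case for all orders. Their result also leaves open which Gaussian processes Eq. 1 generates with other copulas. Related representation questions are studied by Berbee and Bradley (1984) for functions of Harris chains, and by Desbouvries et al. (2022) for linear Gaussian latent models.

Our results are as follows.

a) We change the arguments of $h$ in Eq. 1. The new model has the same copulas and parameters, keeps uniform margins, and equals Eq. 1 for $p=1$. With Gaussian copulas it generates exactly the ARMA$(p,q)$ processes. This answers the question of Pappert and Joe.

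b) We determine all Gaussian processes that either model generates invertibly, for arbitrary absolutely continuous $C$ and arbitrary $K$. The process is not assumed to be ARMA. The result shows that some change such as a) is necessary.

c) Without invertibility, Eq. 1 with $p=q=1$ generates Gaussian ARMA processes of every order. The only obstruction comes from moving average roots on the unit circle.

Sect. 2 contains the models and the results, and Sect. 3 discusses what remains open. The proofs are in Appendix A.

## 2. Copula-ARMA generalization

Throughout, $p,q\ge1$. The copula $C$ is the law of $(W_t,\dots,W_{t-p})$ for a stationary Markov process of order $p$. The copula $K$ has dimension $q+1$, and its last $q$ coordinates are independent. The pair $\{W_t,\varepsilon_t\}$ is stationary, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}=\sigma(W_s,\varepsilon_s:s<t)$. The D-vines of Pappert and Joe (2026) are special cases, and for $p=q=1$ the two settings agree.

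Unless stated otherwise, $C$ is absolutely continuous. Let $C_j(\cdot\mid W_{s-1},\dots,W_{s-j})$ be the conditional distribution function of $W_s$ given its $j$ predecessors, and put

$$
R_s^{(0)}=W_s,\qquad R_s^{(j)}=C_j(W_s\mid W_{s-1},\dots,W_{s-j}).
$$

Then $R_s^{(j)}=\varepsilon_s$ for $j\ge p$. We define the *window model* by

$$
U_t=h\bigl(R_t^{(q)},R_{t-1}^{(q-1)},\dots,R_{t-q}^{(0)}\bigr),\qquad W_t=g(\varepsilon_t,W_{t-1},\dots,W_{t-p}). \tag{2}
$$

The arguments of $h$ form the Rosenblatt (1952) transform of $(W_{t-q},\dots,W_t)$.

In both models $U_t$ is nondecreasing in $\varepsilon_t$ given $\mathcal F_{t-1}$, and it is a function of $(W_{t-r},\dots,W_t)$, where

$$
r=p+q-1\ \text{ for Eq. 1},\qquad r=q\ \text{ for Eq. 2}.
$$

We write $Y_t=\Phi^{-1}(U_t)$ and $\mathcal U_t=\sigma(U_s:s\le t)$, and $B$ is the backshift operator. A Gaussian ARMA$(p,q)$ process is a stationary solution, with unit variance, of

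$$
\phi(B)Y_t=\sigma\theta(B)Z_t,\qquad Z_t\overset{iid}{\sim}N(0,1),\quad \sigma>0. \tag{3}
$$

Here $\deg\phi\le p$, $\deg\theta\le q$, $\phi(0)=\theta(0)=1$, and $\phi$ is *causal*, that is, it has no zero in the closed unit disc. Every such law has a *canonical* form, in which $\theta$ has no zero in the open disc. In that form $Z_t$ is the standardized innovation, and $\sigma\theta/\phi$ is the Wold transfer function (Brockwell and Davis, 1991).

### 2.1. Relation to Gaussian ARMA models

Let $C$ be the stationary Gaussian D-vine with parameters $\alpha_1,\dots,\alpha_p$, and let $K$ be the Gaussian MAG D-vine with parameters $\beta_1,\dots,\beta_q$, all in $(-1,1)$. Put $\alpha_j=0$ for $j>p$ and define

$$
\phi^{(0)}=1,\qquad \phi^{(j)}(z)=\phi^{(j-1)}(z)-\alpha_jz^j\phi^{(j-1)}(1/z),\qquad s_j=\prod_{i\le j}(1-\alpha_i^2)^{1/2},
$$

$$
b_0=\prod_{j\le q}(1-\beta_j^2)^{1/2},\qquad b_i=\beta_i\prod_{j<i}(1-\beta_j^2)^{1/2}\quad(1\le i\le q).
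$$

**Proposition 1** (Recovering every Gaussian ARMA$(p,q)$). *Let $\{U_t\}$ follow Eq. 2.*

*a) For all $C$ and $K$, the process is stationary and $U_t\sim U(0,1)$. If $\{W_t\}$ is Markov of order one, Eq. 2 coincides with Eq. 1.*

*b) For the Gaussian copulas above, $\{Y_t\}$ satisfies Eq. 3 with $Z_t=\Phi^{-1}(\varepsilon_t)$, $\phi=\phi^{(p)}$ and*

$$
\sigma\theta(z)=s_p\sum_{i=0}^q b_i\,\frac{z^i\phi^{(q-i)}(z)}{s_{q-i}}. \tag{4}
$$

*c) The map $(\alpha,\beta)\mapsto(\phi,\theta)$ is a bijection from $(-1,1)^{p+q}$ onto the set of all pairs allowed in Eq. 3.*

*Proof.* See Appendix A.1. ∎

Eq. 4 is the lattice-ladder form of a rational filter (Gray and Markel, 1973). Eq. 2 can be read as a copula version of that form.

For comparison, the same Gaussian copulas in Eq. 1 give $Y_t=\sum_{i<q}b_iZ_{t-i}+b_q\Phi^{-1}(W_{t-q})$. Hence $Y_t=\psi(B)Z_t$ with

$$
\psi(z)=A(z)+\frac{c\,z^q}{a(z)},\qquad \deg A<q,\quad A(0)>0,\quad \deg a\le p,\quad a(0)=1,\quad a\text{ causal}. \tag{5}
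$$

Every such $\psi$ with $\sum_j\psi_j^2=1$ occurs. We denote the resulting set of laws by $\mathcal G_{p,q}$. It is the subset found by Pappert and Joe (2026).

**Example 1** (Gaussian copulas with $p=2$, $q=1$). Eq. 2 gives an ARMA$(2,1)$ process with

$$
\phi(z)=1-\alpha_1(1-\alpha_2)z-\alpha_2z^2,\qquad \theta(z)=1+\Bigl(\beta_1\sqrt{\tfrac{1-\alpha_1^2}{1-\beta_1^2}}-\alpha_1\Bigr)z.
$$

In Eq. 1 the moving average polynomial has a further term $-\alpha_2z^2$ (Pappert and Joe, 2026, Example 4).

### 2.2. Invertible models with arbitrary copulas

We call a model *invertible* if the conditional law of $U_t$ given $\mathcal F_{t-1}$ equals its conditional law given $\mathcal U_{t-1}$. This holds whenever the latent variables can be recovered from current and past observations. It is the property on which iterative likelihood evaluation and forecasting rest.

**Proposition 2** (Converse for invertible models). *Consider invertible models with absolutely continuous $C$ and arbitrary $K$.*

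*a) The Gaussian processes $\{Y_t\}$ generated by Eq. 2 are exactly the Gaussian ARMA$(p,q)$ processes.*

*b) The Gaussian processes $\{Y_t\}$ generated by Eq. 1 are exactly the purely nondeterministic ones with unit variance whose Wold transfer function has the form of Eq. 5. In particular, they all belong to $\mathcal G_{p,q}$.*

*c) Let $p'\ge2$ and $q'\ge1$. For Lebesgue-almost every canonical ARMA$(p',q')$ parameter, Eq. 1 does not generate the process, whatever $p$, $q$, $C$ and $K$ are.*

*Proof.* See Appendix A.2. ∎

**Remarks 1.**

a) No smoothness, positivity or vine structure is assumed for the copulas.

b) Absolute continuity of $C$ cannot be dropped. Let $g(e,w)$ place the binary digits of $e$ in the odd positions and those of $w$ in the even positions. This map is increasing in $e$, and $W_{t-1}$ encodes all past innovations. Every purely nondeterministic Gaussian process with unit variance is then an invertible model of order $(1,1)$.

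### 2.3. Models that need not be invertible

Call a Gaussian process *representable* in a model if it has the law of $\{Y_t\}$ for some absolutely continuous $C$ and $K$.

**Proposition 3** (Recovering ARMA processes of arbitrary order). *Consider a Gaussian ARMA process of any order. Let $m$ be the number of zeros of its moving average polynomial on the unit circle, counted with multiplicity.*

*a) If $m=0$, the process is representable in Eq. 1 with $p=q=1$. Both copula densities can be taken positive almost everywhere.*

*b) If $\min(p,q)=1$, it is representable in Eq. 1 if and only if $m<p+q-1$ or its law lies in $\mathcal G_{p,q}$. For general $p$ and $q$ this condition is necessary, and $m<q$ is sufficient.*

*c) For all $p$ and $q$, it is representable in Eq. 2 if and only if $m<q$ or it is an ARMA$(p,q)$ process.*

*Proof.* See Appendix A.3. ∎

**Remarks 2.**

a) Since $\mathcal G_{1,1}$ consists of the ARMA$(1,1)$ laws, the model of order $(1,1)$ represents an ARMA process exactly when the spectral density has no zero or the process is ARMA$(1,1)$.

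b) The proof stores a Gaussian state vector in the digits of $W_t$. The difficulty is that a single innovation must drive both equations monotonically, while $W_t$ keeps a conditional density. We resolve it by also storing a uniform variable in $W_t$, which is used up and renewed at each step. This recycling of randomness resembles bits-back coding (Townsend et al., 2019). The resulting copula densities are irregular, and for higher orders the copulas need not be simplified vines.

**Example 2.** Let $\phi(z)=(1-z/2)(1-z/4)$ and $\theta(z)=1-3z/8$. By Example 1, this process follows Eq. 2 with Gaussian copulas and $(\alpha_1,\alpha_2,\beta_1)=(2/3,-1/8,7/\sqrt{369})$. By Proposition 3, it also follows Eq. 1 with $p=q=1$.

However, it follows no invertible version of Eq. 1 with absolutely continuous $C$, of any order. Eq. 5 would give $\sigma\theta=A\phi+cz^q$. Evaluating at $z=2$ and $z=4$ gives $\sigma/4=2^qc$ and $-\sigma/2=4^qc$, which is impossible.

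### 2.4. Estimation

The likelihood of Eq. 2 can be evaluated recursively. Suppose the densities are positive, and let $k$ and $c_j$ be the densities of $K$ and $C_j$. From the past latent values and $U_t$ one computes

$$
R_t^{(q)}=K\bigl(U_t\mid R_{t-1}^{(q-1)},\dots,R_{t-q}^{(0)}\bigr),\qquad W_t=C_q^{-1}\bigl(R_t^{(q)}\mid W_{t-1},\dots,W_{t-q}\bigr).
$$

A change of variables gives the conditional density of $U_t$ given $\mathcal F_{t-1}$ as

$$
k\bigl(U_t,R_{t-1}^{(q-1)},\dots,R_{t-q}^{(0)}\bigr)\,\frac{c_p(W_t\mid W_{t-1},\dots,W_{t-p})}{c_q(W_t\mid W_{t-1},\dots,W_{t-q})}.
$$

The ratio equals one for $q\ge p$. For a D-vine with $q<p$, it is the product of the pair-copula densities at lags $q+1,\dots,p$.

## 3. Discussion

The restriction found by Pappert and Joe (2026) is not caused by the use of Gaussian copulas. It holds for every invertible version of Eq. 1 whose AR copula has a density. It disappears if invertibility is given up, or if the arguments of $h$ are replaced by the Rosenblatt transform of the latent window. The second option is the one suited to applications, since it uses standard pair copulas and adds no parameter.

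Two representation questions remain open. For Eq. 1 with $p,q\ge2$, we have not classified the processes with $q\le m\le p+q-2$ unit roots. We also do not know whether Proposition 3 a) holds with smooth positive densities. Asymptotic theory for estimation with non-Gaussian copulas is not addressed here.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

a) The Rosenblatt transform of an absolutely continuous vector has independent uniform coordinates. Hence $U_t$ has the law of the first margin of $K$. The process is stationary because it is a fixed function of a moving window of $\{W_t\}$. For a first-order chain, $R_s^{(j)}=\varepsilon_s$ for all $j\ge1$, which gives Eq. 1.

b) The process $X_t=\Phi^{-1}(W_t)$ is the Gaussian autoregression with unit variance and partial autocorrelations $\alpha_j$ (Bladt and McNeil, 2022). By the Durbin–Levinson recursion, its prediction error from $j$ predecessors is $\phi^{(j)}(B)X_s$, with variance $s_j^2$. Thus

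$$
\Phi^{-1}(R_s^{(j)})=\phi^{(j)}(B)X_s/s_j,\qquad \phi^{(p)}(B)X_t=s_pZ_t.
$$

On the normal scale, $h(v_0,\dots,v_q)$ is obtained from $\Phi^{-1}(v_0)$ by applying the maps $y\mapsto\beta_j\Phi^{-1}(v_j)+(1-\beta_j^2)^{1/2}y$ for $j=q,\dots,1$. So $\Phi^{-1}(h(v_0,\dots,v_q))=\sum_ib_i\Phi^{-1}(v_i)$.

Put $e_i(z)=z^i\phi^{(q-i)}(z)/s_{q-i}$. Then $Y_t=\sum_ib_ie_i(B)X_t$, and applying $\phi^{(p)}(B)$ gives Eqs. 3 and 4. Each $e_i$ has degree at most $q$, and $\sigma=s_pb_0/s_q>0$.

c) The map $\alpha\mapsto\phi^{(p)}$ is a bijection from $(-1,1)^p$ onto the causal polynomials of degree at most $p$ with constant term one (Barndorff-Nielsen and Schou, 1973). The map $\beta\mapsto b$ is a bijection onto the hemisphere $\{|b|=1,\ b_0>0\}$, with inverse

$$
\beta_i=b_i\,(1-b_1^2-\dots-b_{i-1}^2)^{-1/2}.
$$

Fix $\alpha$. The lowest-order term of $e_i$ is $z^i/s_{q-i}$, so $e_0,\dots,e_q$ is a basis of the polynomials of degree at most $q$. Every $\theta$ with $\theta(0)=1$ therefore has a unique expansion $\sum_i\tilde b_ie_i$, and $\tilde b_0=s_q>0$. The only point of the hemisphere that produces $\theta$ is $b=\tilde b/|\tilde b|$. ∎

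### A.2. Proof of Proposition 2

**Lemma 1.** *Let $i\le j$. If $\zeta=F(W_i,\dots,W_j)$ is measurable with respect to $\mathcal F_{i-1}$, then $\zeta$ almost surely takes values in a fixed countable set.*

*Proof.* Given $\mathcal F_{i-1}$, the vector $(W_i,\dots,W_j)$ has a Lebesgue density and lies in the level set $\{F=\zeta\}$. This level set therefore has positive Lebesgue measure. Only countably many level sets of $F$ have that property. ∎

Let the model be invertible and $\{Y_t\}$ Gaussian. Let $H_t$ be the closed linear span of $\{Y_s:s\le t\}$.

*Step 1: the innovations.* If $Y_t\in H_{t-1}$, then by stationarity $Y_t\in H_{t-r-1}$. Lemma 1 would make $Y_t$ discrete, which is false. So the Wold decomposition reads $Y_t=\psi(B)Z_t+D_t$, with $\psi_0>0$, independent standard normal $Z_t$, and $\{D_t\}$ orthogonal to $\{Z_t\}$.

By invertibility, $Z_t$ is standard normal given $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ it is also a nondecreasing function of $\varepsilon_t$. Hence $Z_t=\Phi^{-1}(\varepsilon_t)$, which is a function of $(W_{t-p},\dots,W_t)$.

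*Step 2: a dimension bound.* Let $L_{i,j}$ be the space of elements of $H_j$ that are almost surely functions of $(W_i,\dots,W_j)$. If $\zeta\in L_{i,j}$ is orthogonal to $Z_i,\dots,Z_j$, then $\zeta\in H_{i-1}$. By Lemma 1 it is a discrete centered Gaussian variable, so $\zeta=0$. Therefore

$$
\dim L_{i,j}\le j-i+1. \tag{6}
$$

*Step 3: the ARMA equation.* The space $L_{-p-r,0}$ contains the $p+r+2$ variables $Y_0,\dots,Y_{-p},Z_0,\dots,Z_{-r}$. By Eq. 6 there is a nontrivial relation $a(B)Y_0=\tilde a(B)Z_0$ with $\deg a\le p$ and $\deg\tilde a\le r$. The $Z_t$ are linearly independent, so $a\ne0$. Taking covariances with all $Z_s$ gives $a\psi=\tilde a$.

In lowest terms, then, $\psi=\sigma\theta/\phi$ with $\deg\phi\le p$ and $\deg\theta\le r$. Since $\sum_j\psi_j^2<\infty$, the polynomial $\phi$ is causal.

The variable $\phi(B)D_0=\phi(B)Y_0-\sigma\theta(B)Z_0$ lies in $L_{-p-r,0}$ and is orthogonal to all $Z_s$. By Step 2 it vanishes. Since $\phi$ has no zero on the unit circle, $D_t=0$. Thus $\{Y_t\}$ is ARMA$(p,r)$, and for Eq. 2 we have $r=q$.

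*Step 4: the form of $\psi$ in Eq. 1.* By Eq. 1, $\hat Y_t=\mathbb E[Y_{t+q}\mid\mathcal F_t]$ is a function of $W_t$ alone. By Steps 1 and 3 it equals $\chi(B)Z_t$, where $\chi(z)=\sum_{j\ge0}\psi_{q+j}z^j$.

So $L_{-p,0}$ contains the $p+2$ variables $\hat Y_0,\dots,\hat Y_{-p},Z_0$. Eq. 6 gives a polynomial $a\ne0$ of degree at most $p$ and a constant $c$ with $a\chi=c$. If $c=0$, then $\chi=0$. Otherwise $\chi=c/a$, and $a$ is causal because $\chi$ has square-summable coefficients. In both cases $\psi=\sum_{j<q}\psi_jz^j+z^q\chi$ has the form of Eq. 5.

*Step 5: the reverse inclusions.* By Proposition 1 and Eq. 5, Gaussian copulas realize each Wold transfer function named in a) and b) as the filter applied to $Z_t=\Phi^{-1}(\varepsilon_t)$. Then $Z_t\in H_t$, so $\mathcal F_t=\sigma(Z_s:s\le t)=\mathcal U_t$ and the model is invertible. This proves a) and b).

*Step 6: part c).* For almost every parameter, $\phi$ and $\theta$ are coprime and $\deg\phi=p'\ge2$. If $\sigma\theta/\phi$ has the form of Eq. 5, comparison of poles gives $a=\phi$. Hence $\theta$ belongs to the linear space $\phi\,\mathbb R[z]+\mathbb Rz^q$.

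This space cannot contain both $1$ and $z$, which are linearly independent modulo $\phi$. For fixed $\phi$ and $q$, the coefficients $(\theta_1,\dots,\theta_{q'})$ therefore lie in a proper affine subspace. A countable union over $q$ and Fubini's theorem finish the proof. ∎

### A.3. Proof of Proposition 3

Lemma 2 provides the constructions, and Lemma 3 provides the obstruction.

**Lemma 2.** *Let $\{\xi_t\}$ be a Gaussian ARMA process, of any variance, with positive spectral density. Let $u$ be a real polynomial with $u(0)=1$ and $\deg u\le p-1$. Then there are a copula Markov process $\{W_t\}$ of order $p$ with almost everywhere positive copula density, a Borel function $\mu$ and a number $\delta>0$ such that*

$$
\{\mu(W_{t-1})+\sqrt\delta\,\Phi^{-1}(\varepsilon_t)\}\overset d=\{u(B)\xi_t\}.
$$

*Proof. Step 1: a state space form with nonsingular noise.* This step is a standard type of argument in stochastic realization theory (Lindquist and Picci, 2015).

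Write the spectral density as $\sigma^2|\theta_0/\phi|^2$, omitting the factor $1/2\pi$. Here $\phi$ and $\theta_0$ have constant term one and no zero in the closed disc. Fix $d>\max\{\deg\phi,\deg(u\theta_0)\}$.

For small $\delta>0$, the function $(\sigma^2-\delta)|\theta_0|^2-\delta d$ is positive on the unit circle. By the Fejér–Riesz theorem it equals $|\sum_{j=1}^dv_jz^j|^2$ for some $v\in\mathbb R^d$. Put $\Sigma=\delta I+vv^\top$, and take independent i.i.d. sequences $\eta_t\sim N(0,\Sigma)$ and $T_t\sim N(0,1)$. We may realize $\{\xi_t\}$ as the causal solution of

$$
\phi(B)\xi_t=\sum_{j=1}^d\eta_{t-j,j}+\sqrt\delta\,\theta_0(B)T_t, \tag{7}
$$

because the right side has spectral density $\delta d+|\sum_jv_jz^j|^2+\delta|\theta_0|^2=\sigma^2|\theta_0|^2$.

Define $\gamma\in\mathbb R^d$ by $u\theta_0-\phi=\sum_{j=1}^d\gamma_jz^j$. Let $M$ be the $d\times d$ matrix with first column $-(\theta_{0,1},\dots,\theta_{0,d})^\top$, ones on the superdiagonal and zeros elsewhere. Since $\det(I-Mz)=\theta_0(z)$, the equation

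$$
S_t=MS_{t-1}+\gamma\xi_t+\eta_t \tag{8}
$$

has a causal stationary solution. Its first coordinate satisfies $\theta_0(B)S_{t-1,1}=\sum_j(\gamma_j\xi_{t-j}+\eta_{t-j,j})$. By Eq. 7 this equals $\theta_0(B)[u(B)\xi_t-\sqrt\delta\,T_t]$. Hence

$$
u(B)\xi_t=S_{t-1,1}+\sqrt\delta\,T_t. \tag{9}
$$

Put $\Xi_t=(S_t,\xi_t,\dots,\xi_{t-p+2})$, with $\Xi_t=S_t$ if $p=1$. This is a stationary Markov chain. One step consists of drawing $T_t$, solving Eq. 9 for $\xi_t$, and drawing $S_t$ from $N(MS_{t-1}+\gamma\xi_t,\Sigma)$.

*Step 2: a monotone code for the state.* Let $\iota:\mathbb R^d\times(0,1)\to(0,1)$ be a Borel bijection, up to null sets, that carries $N(0,I)\otimes U(0,1)$ to $U(0,1)$. Applying $\Phi$ to the first $d$ coordinates and interleaving digits gives such a map.

Let $P(\cdot\mid s,x)$ be the distribution function of the image of $N(Ms+\gamma x,\Sigma)\otimes U(0,1)$ under $\iota$. It has an almost everywhere positive density. Differentiating the Gaussian density shows that $P$ is continuously differentiable in $x$, with

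$$
|\partial_xP|\le\ell:=(\gamma^\top\Sigma^{-1}\gamma)^{1/2}.
$$

Let $\Lambda$ be the logistic distribution function, $\lambda$ its density, and $\kappa>e\ell$. For $k\in\mathbb Z$ and $y\in[0,1)$, write $P=P(y\mid s,x)$ and define

$$
F(k+y\mid s,x)=(1-P)\,\Lambda(k-\kappa x)+P\,\Lambda(k+1-\kappa x).
$$

This is a distribution function on $\mathbb R$ with almost everywhere positive density. Under it, the fractional part has distribution $P(\cdot\mid s,x)$.

Since $|(\log\lambda)'|\le1$, we have $\Lambda(w+1)-\Lambda(w)\le e\min\{\lambda(w),\lambda(w+1)\}$. With $w=k-\kappa x$ this gives

$$
\partial_xF\le(e\ell-\kappa)\min\{\lambda(w),\lambda(w+1)\}<0.
$$

So $x\mapsto F(k+y\mid s,x)$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,1)$. Consequently $F^{-1}(n\mid s,x)$ is strictly increasing in $x$ for each $n\in(0,1)$.

*Step 3: the latent chain.* We now generate the chain of Step 1 without the variables $\eta_t$. Start with $\Xi_0$ in its stationary law and an independent $N_0\sim U(0,1)$. For $t\ge1$, draw a fresh $T_t\sim N(0,1)$, solve Eq. 9 for $\xi_t$, and set

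$$
V_t=F^{-1}(N_{t-1}\mid S_{t-1},\xi_t),\qquad (S_t,N_t)=\iota^{-1}(V_t-\lfloor V_t\rfloor). \tag{10}
$$

We claim that $N_t$ is uniform and independent of $\mathcal V_t=\sigma(\Xi_0,\dots,\Xi_t,T_1,\dots,T_t)$. Suppose this holds at time $t-1$. Given $\mathcal V_{t-1}$ and $T_t$, the variable $V_t$ then has distribution $F(\cdot\mid S_{t-1},\xi_t)$. So $(S_t,N_t)$ has conditional law $N(MS_{t-1}+\gamma\xi_t,\Sigma)\otimes U(0,1)$, and the claim holds at time $t$.

The same computation shows that $\{\Xi_t,T_t\}$ has the law found in Step 1, and that the Markov chain $\{\Xi_t,N_t\}$ is stationary. We extend the whole construction to $t\in\mathbb Z$.

By Eq. 10, $(S_t,N_t)$ is a function of $V_t$. The variable $\xi_t$ is a function of $(V_t,V_{t-1})$, being the unique solution of $F(V_t\mid S_{t-1},\xi_t)=N_{t-1}$. Thus $(\Xi_{t-1},N_{t-1})$ is a function of $(V_{t-1},\dots,V_{t-p})$. Given these variables, $V_t$ is a strictly increasing function of $T_t$, and $T_t$ is independent of the past. So $\{V_t\}$ is Markov of order $p$, and Eq. 10 is its conditional quantile representation with innovations $\varepsilon_t=\Phi(T_t)$.

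Given $\Xi_{t-1}$, the pair $(\xi_t,V_t)$ has an almost everywhere positive density. For fixed $V_t$, the map $\xi_t\mapsto N_{t-1}$ is a diffeomorphism. Hence $(N_{t-1},V_t)$ also has an almost everywhere positive conditional density. It follows that the law of $V_t$ given the past is almost surely equivalent to Lebesgue measure.

Let $W_t$ be the probability integral transform of $V_t$, and define $\mu$ by $\mu(W_t)=S_{t,1}$. Eq. 9 now gives the lemma. ∎

**Lemma 3.** *In either model, let $C$ and $K$ be absolutely continuous, and let $\{Y_t\}$ be a Gaussian ARMA process with $m\ge r$. Then the model is invertible.*

*Proof. Step 1: a variable shared by past and future.* The link between unit roots and such variables is classical (Hannan and Poskitt, 1988).

Factor $r$ unit roots out of $\theta$. This gives $Y_t=u(B)\xi_t$ with $u(z)=\prod_{j=1}^r(1-\omega_jz)$ and $|\omega_j|=1$, where $\{\xi_t\}$ is a possibly complex stationary process with a spectral density. For a single factor $\xi'_t=\xi_t-\omega\xi_{t-1}$,

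$$
\sum_{k=0}^{n-1}\omega^k\xi'_{-k}=\xi_0-\omega^n\xi_{-n},\qquad \sum_{k=1}^n\omega^{-k}\xi'_k=\omega^{-n}\xi_n-\xi_0.
$$

The Cesàro means of $\omega^n\xi_{-n}$ and $\omega^{-n}\xi_n$ tend to zero in $L^2$. Iterating over the factors shows that $\xi_0$ is measurable with respect to both $\mathcal U_0$ and $\sigma(Y_t:t\ge r)$. It is therefore measurable with respect to both $\sigma(W_t:t\le0)$ and $\sigma(W_t:t\ge0)$.

Past and future of $\{W_t\}$ are conditionally independent given any $p$ consecutive values. Hence $\xi_0$ is a function of $(W_{1-p},\dots,W_0)$, and also $\xi_0=F(W_0,\dots,W_{p-1})$ for some Borel function $F$.

*Step 2: the observations determine $W_0$ up to countably many values.* Since $K$ is absolutely continuous, the first argument of $h$ can be recovered from $U_t$ and the other arguments. So $W_t$ is a function of $Y_t$ and $(W_{t-1},\dots,W_{t-n})$, where $n=p+r$. Moreover, $Y_0-\xi_0$ is a linear combination of $\xi_{-1},\dots,\xi_{-r}$. By Step 1 it follows that

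$$
W_0=G(\xi_0,W_-),\qquad W_-=(W_{-1},\dots,W_{-n}),
$$

for some Borel function $G$.

Let $\nu$ be the law of $(w_0,F(w_0,\dots,w_{p-1}))$ under Lebesgue measure. Let $\nu_x$ be the conditional law of its first coordinate given that the second equals $x$. Since $(W_{-n},\dots,W_{p-1})$ has a density, the law of $(W_0,\xi_0,W_-)$ is absolutely continuous with respect to $\nu\otimes\mathrm{Leb}$. By Fubini's theorem, the set

$$
\{(w,x,w_-):\ w=G(x,w_-),\ \nu_x(\{w\})=0\}
$$

is null for that measure. So $W_0$ is almost surely an atom of $\nu_{\xi_0}$. By stationarity the same holds at every time.

Enumerate the atoms by decreasing mass, breaking ties by position. The indices of $W_0,\dots,W_{1-n}$ form a countably valued, $\mathcal F_0$-measurable variable $J$. Together with $\mathcal U_0$ it determines $(W_0,\dots,W_{1-n})$. By recursion, $\mathcal U_t$ and $J$ determine $(W_t,\dots,W_{t+1-n})$ for every $t\ge0$.

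*Step 3: the missing index does not affect prediction.* We use the merging argument of Blackwell and Dubins (1962). Let $\varphi$ be a Borel function with $|\varphi|\le1$, and put $\pi_t^j=\mathbb P(J=j\mid\mathcal U_t)$. By Step 2,

$$
\mathbb E[\varphi(U_{t+1})\mid\mathcal F_t]=\mathbb E[\varphi(U_{t+1})\mid\mathcal U_t,J].
$$

On $\{J=j\}$ this equals $\mathbb E[\varphi(U_{t+1})\pi_{t+1}^j\mid\mathcal U_t]/\pi_t^j$. Therefore

$$
\mathbb E\Bigl|\mathbb E[\varphi(U_{t+1})\mid\mathcal F_t]-\mathbb E[\varphi(U_{t+1})\mid\mathcal U_t]\Bigr|\le\sum_j\mathbb E\bigl|\pi_{t+1}^j-\pi_t^j\bigr|.
$$

Each summand tends to zero by martingale convergence and is at most $2\,\mathbb P(J=j)$. So the right side tends to zero. By stationarity the left side does not depend on $t$, and hence it is zero. ∎

*Proof of Proposition 3.* For necessity, suppose the process is representable and $m\ge r$. By Lemma 3 the model is invertible. By Proposition 2, the law lies in $\mathcal G_{p,q}$ in the case of Eq. 1, and it is ARMA$(p,q)$ in the case of Eq. 2. This proves the necessity statements in b) and c).

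For sufficiency, the laws in these two classes are generated by Gaussian copulas, by Sect. 2.1. In the remaining cases, write the canonical polynomial as $\theta=u\theta_0$, where the real polynomial $u$, with $u(0)=1$, collects the $m$ unit roots. The target process is then $u(B)\xi_t$, where $\{\xi_t\}$ has a positive spectral density.

Suppose $q=1$ and $m<p$. Lemma 2 gives Eq. 1 with

$$
h(e,w)=\Phi\bigl(\mu(w)+\sqrt\delta\,\Phi^{-1}(e)\bigr).
$$

This is the conditional quantile function of the copula of $(U_t,W_{t-1})$, and that copula has a positive density. The case $p=1$ is part a).

Suppose $m<q$ and $p$ is arbitrary. Apply Lemma 2 with order one and the polynomial $1$. This realizes $\xi_t=\mu(W_{t-1})+\sqrt\delta\,\Phi^{-1}(\varepsilon_t)$ with a first-order chain $\{W_t\}$. The variables $W_{t-1},\dots,W_{t-q}$ are functions of $(\varepsilon_{t-1},\dots,\varepsilon_{t-q+1},W_{t-q})$. Since $m\le q-1$, there is a Borel function $\tilde\mu$ with

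$$
u(B)\xi_t=\sqrt\delta\,\Phi^{-1}(\varepsilon_t)+\tilde\mu(\varepsilon_{t-1},\dots,\varepsilon_{t-q+1},W_{t-q}).
$$

This is Eq. 1 with an absolutely continuous $K$. A first-order chain is also a chain of order $p$, and for it Eqs. 1 and 2 coincide by Proposition 1 a). This completes b) and c). ∎
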